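\documentclass[letterpaper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}

\begin{document}
\title{Mixing of the independence sampler for SIR epidemics: The exact exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When an SIR epidemic is observed through its removal times, the infection times are usually imputed by an independence sampler whose proposals come from the infectious period distribution. We determine how the mixing time of this algorithm grows with the population size $N$. The infectious periods are Gamma distributed, the infection and removal rates may be unknown, and the data come from a major outbreak with one initial infective. The mixing time from a warm start is $N^{1+\kappa+o(1)}$, where $\kappa\in(0,1)$ is explicit. No choice of the number of infection times updated per iteration improves the exponent. If the rate parameter of the proposal is multiplied by $s$, the exponent becomes $\max\{1,s+\kappa\}$. Drawing $s$ uniformly from $(0,1)$ at each iteration gives a mixing time of order $N$ throughout the supercritical regime.
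\end{abstract}

\section{Introduction}\label{S:Intro}

Outbreak data often record when individuals were removed, but not when they were infected. Since \cite{GR98} and \cite{OR99}, the standard Bayesian approach has been to treat the infection times as augmented data. A widely used algorithm, see \cite{NR05} and \cite{XN14}, repeats two steps.
\begin{enumerate}
\item Draw the parameters given the infection and removal times.
\item Choose $k$ individuals and propose new infectious periods for them from the infectious period distribution, keeping their removal times fixed. Accept or reject the proposal.
\end{enumerate}

Lee and Neal \cite{LN} asked how $k$ should be chosen. For independent and identically distributed targets with bounded importance weights, they proved a jump process limit on a time scale linear in the dimension. A normal approximation then led them to the acceptance rate $0.234$, familiar from \cite{RGG97}, and their simulations supported this guideline for the homogeneously mixing SIR epidemic. However, the epidemic posterior is not a product. It is discontinuous, it has hard constraints, and all of its coordinates interact. Their theory therefore does not say how many iterations the algorithm needs in the application which motivates it.

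We answer this question. Suppose that infectious periods are Gamma distributed with shape $\alpha\ge1$, and let $R_*>1$ be the basic reproduction number. Define $z,\kappa\in(0,1)$ by
\begin{equation}\label{eq:kappa}
1-z=e^{-R_*z},\qquad R_*(1-z)\,\frac{(1-\kappa)^{-\alpha}-1}{\alpha\kappa}=1 .
\end{equation}
The second equation has a unique solution, since $R_*(1-z)<1$ and the fraction increases from $1$ to $\infty$. We allow the rate parameter of the proposal to be $s$ times that of the model, so that $s=1$ is the usual algorithm. For a major outbreak in a population of size $N$, we prove that the mixing time from a warm start is
\[
N^{\max\{1,\,s+\kappa\}+o(1)} .
\]
This holds for each fixed $k$, and also for the best $k$. Thus the usual algorithm is polynomial but never linear. For exponential infectious periods and $R_*=2$ its exponent is $1.59$. When $s<1-\kappa$ the mixing time is exactly of order $N$.

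The slow mode comes from individuals who are infected near the peak and removed long afterwards. The posterior leaves their identities uncertain, and the proposal almost never offers a replacement. It is classical that light-tailed proposals harm the independence sampler, see \cite{Liu} and \cite{MT}. The harder task is to prove that nothing else is slower. For this we take two independent posterior samples and condition on the unordered pair of values in each coordinate. What remains is a spin system in which the infectious period densities cancel. We compare it with an Ising model whose interaction is negative semidefinite. Duplicating variables in this way is an old device for correlation inequalities, see \cite{Leb} and \cite{BG}.

We know of no published bound polynomial in $N$ for this algorithm. Uniform ergodicity of a different sampler, for incidence data, is proved in \cite{MX}. Perfect simulation given the removal times, with known rates, is developed in \cite{Perfect}. Closest in form to our theorem are the results of \cite{ARZ} on Metropolis-within-Gibbs algorithms with warm starts and random data. In the hierarchical models treated there the latent variables are independent given the parameters, which is not so for an epidemic.

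Section \ref{S:Theo} defines the model and proves the main result, Theorem \ref{Thm}. Section \ref{S:Ex} evaluates the exponent and discusses the choice of proposal, and Section \ref{S:Conc} describes the scope of the result. Two lemmas on major outbreaks are proved in the appendices.

\section{Theoretical properties of the sampler}\label{S:Theo}

\subsection{Model and algorithm}

There are $N$ individuals, one of whom is initially infective. Infectious periods are independent $\mathrm{Gamma}(\alpha,\delta)$ variables, with known shape $\alpha\ge1$, rate $\delta$, density $f$ and survivor function $\bar F$. Each infective infects each susceptible at rate $b=\beta/N$, so that $R_*=\alpha\beta/\delta$. The parameter $\theta=(\beta,\delta)$ is drawn from a fixed proper prior with $\Prob(R_*>1)>0$. The prior is otherwise arbitrary, and a point mass corresponds to known parameters.

Let $m$ be the number ever infected. We use the threshold theorem, see \cite{AB}, Chapter 4. For fixed $\theta$, the probability that $m\ge\sqrt N$ has a limit, which is positive if and only if $R_*>1$. In that case $m/N\to z$ in probability, given $m\ge\sqrt N$. \emph{All asymptotic statements about the data are conditional on $m\ge\sqrt N$.} The moment calculations behind them are unconditional. Statements in probability which hold for each fixed $\theta$ with $R_*>1$ also hold for random $\theta$, by dominated convergence.

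The data are the removal times $0=R_1<\dots<R_m$. Let $x_j<R_j$ be the infection time of the individual removed at $R_j$, and let $D_j=R_j-x_j$. Put
\[
n(t)=\#\{j:x_j\le t\},\quad R(t)=\#\{j:R_j\le t\},\quad Y=n-R,\quad S=N-n,
\]
and $Y_i=Y(R_i)$. Up to a factor depending only on $N$ and $m$, the complete likelihood is $\beta^{m-1}w_\theta(x)$, where
\begin{equation}\label{eq:post}
w_\theta(x)=\prod_{i<m}Y_i\;\exp\Big(-b\int SY\,dt\Big)\prod_{j=1}^m f(D_j).
\end{equation}
The first product is usually written as the product of $Y(x_j-)$ over all infections but the first. The two agree because $Y$ steps up from each level as often as it steps down to it. We write $\pi$ for the posterior of $(\theta,x)$ and for its marginals, and $\pi_\theta\propto w_\theta$ for the conditional law of $x$. A posterior draw $(\theta',x')$, taken together with the data, has the same law as the true epidemic. We use this repeatedly.

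One iteration draws $\theta$ from $\pi(\cdot\mid x)$ and chooses a uniform subset $B$ of $\{1,\dots,m\}$ of size $k$. It forms $y$ from $x$ by giving the members of $B$ independent $\mathrm{Gamma}(\alpha,s\delta)$ infectious periods. It accepts $y$ with probability $1\wedge\omega(y)/\omega(x)$, where
\begin{equation}\label{eq:omega}
\omega(x)=\prod_{i<m}Y_i\;\exp\Big(-b\int SY\,dt+(s-1)\delta\sum_jD_j\Big).
\end{equation}
Since $\alpha\ge1$ and $SY=(N-R-Y)Y$, we have the following property.
\begin{itemize}
\item[(L)] Lengthening one infectious period by $a$ decreases no $Y_i$, multiplies $f(D_j)$ by at least $e^{-\delta a}$, and increases $b\int SY$ by at most $\beta a$. It multiplies both $w_\theta$ and $\omega$ by at least $e^{-(\beta+\delta)a}$.
\end{itemize}

The successive values of $x$ form a reversible chain with kernel $P$. Its Dirichlet form is $\mathcal E(u)=\int\mathcal E_\theta(u)\,\pi(d\theta)$, where $\mathcal E_\theta$ is that of the second step. Independence samplers are positive operators \cite{Liu}, and hence so is $P$. Fix $M\ge2$ and $\varepsilon\in(0,1/4]$. The mixing time from a warm start is
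\[
\tmix(k)=\min\big\{t:\ \|\mu P^t-\pi\|_{TV}\le\varepsilon\mbox{ for every probability measure }\mu\le M\pi\big\}.
\]

\subsection{Major outbreaks}

Given $\theta$ and positive constants $K,\rho,\bar D$, call $x$ \emph{regular} if the following hold.
\begin{itemize}
\item[(R1)] $K^{-1}\min(i,m-i)^{9/10}\le Y_i\le K^i$ and $R_{i+1}-R_i\le K$ for all $i<m$.
\item[(R2)] $\sum_jD_j\le Km$ and $\max_jD_j\le\bar D$.
\item[(R3)] For all $t_1<t_2$,
\[
\sum_{i<m:\ t_1\le R_i<t_2}\frac1{Y_i}-b\int_{t_1}^{t_2}(N-R)\,dt\le K+\rho(t_2-t_1).
\]
\end{itemize}
Let $\mathcal A_K$ be the set of pairs $(x,x')$ of regular configurations such that $b\int(Y-Y')^2dt\le K$. Write $\hat\tau=R_{\lceil m/2\rceil}$. The next two lemmas are proved in Appendices \ref{app:A} and \ref{app:B}.

\begin{lemma}\label{L:out}
Fix $\theta$ with $R_*>1$, and fix $\eta\in(0,1)$. Take $\rho=(\kappa+\eta)\delta$ and $\bar D=(1+\eta)\delta^{-1}\log N$. Let $x$ be the true infection times, and let $x'$ be a conditionally independent draw from $\pi_\theta$.
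\begin{itemize}
\item[(a)] $\lim_{K\to\infty}\limsup_{N\to\infty}\Prob\{(x,x')\notin\mathcal A_K\}=0$.
\item[(b)] $b\int SY=m+O_P(\sqrt N)$ and $\delta\sum_jD_j=\alpha m+O_P(\sqrt N)$.
\item[(c)] The number of removals after time $\hat\tau+(1-\eta)\delta^{-1}\log N$ is $O_P(N^{1-(1-\eta)^2\kappa})$. Some individual infected after time $\hat\tau-O_P(1)$ has infectious period $(1+o_P(1))\delta^{-1}\log N$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{L:par}
Let $\theta$ be the true parameter and $\theta'$ a posterior draw. Fix $\eta\in(0,1)$, $c>0$ and $s>0$.
\begin{itemize}
\item[(a)] $|\theta'-\theta|=O_P(N^{-1/2})$.
\item[(b)] The posterior probability that $\delta'<(1-\eta)\delta$ is $o_P(N^{-c})$.
\item[(c)] The stationary acceptance rate is $o_P(N^{-c})$, uniformly over $N^\eta\le k\le m$.
\end{itemize}
\end{lemma}

\subsection{A weak Poincar\'e inequality}

For $\sigma\in\{-1,1\}^m$, let $\sigma^j$ be $\sigma$ with its $j$th sign reversed, and let $\nabla_jg(\sigma)=g(\sigma^j)-g(\sigma)$. The next lemma is an instance of the Bochner method of \cite{BCDP}, which was combined with positive definiteness in \cite{KKO}. Related inequalities for Ising models appear in \cite{Wang} and \cite{GSZ}. We prove the form that we need.

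\begin{lemma}\label{L:ising}
Let $J$ be positive semidefinite with $\sum_jJ_{jj}^2\le1/16$, and let $\nu(\sigma)\propto\exp(-\sigma^TJ\sigma/2)$ be a probability measure. Then, for every $g$,
\[
\Var_\nu(g)\le\mathcal D(g):=\sum_j\sum_\sigma\min\{\nu(\sigma),\nu(\sigma^j)\}\,(\nabla_jg(\sigma))^2 .
\]
\end{lemma}
{\bf Proof.} Put $c_j=\{\nu(\sigma^j)/\nu(\sigma)\}^{1/2}$. The generator $\sum_jc_j\nabla_j$ is reversible and irreducible. Hence there is a function $h$ such that $v_j=c_j\nabla_jh$ satisfies $\sum_jv_j=\E g-g$.

For $j\ne l$, the quantity $\nu(\sigma)c_jc_l\exp(-J_{jl}\sigma_j\sigma_l)$ does not depend on $(\sigma_j,\sigma_l)$. The sum of $\nabla_jh\,\nabla_lh$ over the four values of $(\sigma_j,\sigma_l)$ is $(\nabla_j\nabla_lh)^2\ge0$. Therefore
\[
\E[v_jv_l]\ge\E\big[(1-e^{-J_{jl}\sigma_j\sigma_l})v_jv_l\big].
\]
Now $|1-e^{-t}-t|\le t^2$ for $|t|\le1$, and $J_{jl}^2\le J_{jj}J_{ll}$. Thus
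\begin{align*}
\Var(g)&\ge\E\Big[\sum_j(1-J_{jj})v_j^2+\sum_{j,l}J_{jl}\sigma_jv_j\sigma_lv_l-\Big(\sum_jJ_{jj}|v_j|\Big)^2\Big]\\
&\ge\frac12\sum_j\E v_j^2\ \ge\ \frac14\sum_{j,\sigma}\max\{\nu(\sigma),\nu(\sigma^j)\}(\nabla_jh)^2 .
\end{align*}
Also $\Var(g)=\frac12\sum_{j,\sigma}\{\nu(\sigma)\nu(\sigma^j)\}^{1/2}\nabla_jg\,\nabla_jh$. The Cauchy--Schwarz inequality now gives $\Var(g)\le\mathcal D(g)^{1/2}\Var(g)^{1/2}$. \hfill$\square$

\medskip
The following proposition is the main step. It holds for every sufficiently large data set.

\begin{proposition}\label{P:wpi}
Let $K\ge1$ and $\epsilon_0>0$. There is a constant $C=C(K,\epsilon_0,k,\alpha)$ with the following property. If $\beta,\delta,s\in[1/K,K]$ and $m\ge C$, then every measurable $u$ with values in $[0,1]$ satisfies
\[
\Var_{\pi_\theta}(u)\le C\,m\,\Lambda\,\mathcal E_\theta(u)+\epsilon_0+(\pi_\theta\otimes\pi_\theta)(\mathcal A_K^c),
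\]
where $\Lambda=\exp\{(\rho+(s-1)\delta)_+\bar D\}$.
\end{proposition}
{\bf Proof.} In this proof $C$ denotes constants depending only on $K,k,\alpha$. Constants $C_L$ may also depend on an integer $L$, which is chosen last.

\emph{Step 1: reduction to signs.} Describe a pair $(x,x')$ by its coordinatewise minimum and maximum $p=(\underline x,\bar x)$, and by a vector $\sigma\in\{-1,1\}^m$. Thus $(x,x')=(x^\sigma,x^{-\sigma})$, where $x_j^\sigma$ is $\underline x_j$ if $\sigma_j=1$ and $\bar x_j$ otherwise. Lebesgue measure becomes $dp$ times counting measure. The numbers of infectives in the two configurations are $\bar y\pm Z$, where $\bar y$ depends only on $p$ and
\[
Z(t)=\sum_j\sigma_ja_j(t),\qquad a_j(t)=\tfrac12\,1\{\underline x_j\le t<\bar x_j\}.
\]
At most $2\bar y(t)$ of the $a_j(t)$ are non-zero.

We keep only those $p$ which arise from at least one pair in $\mathcal A_K$. Then $\bar y_i=\bar y(R_i)$ is at least $1$ and obeys the bounds in (R1). Put $\zeta_i=Z(R_i)/\bar y_i$. By \eqref{eq:post},
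\begin{equation}\label{eq:fold}
\pi_\theta(x^\sigma)\pi_\theta(x^{-\sigma})=\Psi(p)\prod_{i<m}(1-\zeta_i^2)\,\exp\Big(2b\int Z^2dt\Big),
\end{equation}
where
\[
\Psi(p)=\Big(\int w_\theta\Big)^{-2}\prod_{i<m}\bar y_i^2\;e^{-2b\int(N-R-\bar y)\bar y}\prod_jf(R_j-\underline x_j)f(R_j-\bar x_j).
\]
Let $\mathcal C_L=\{i:L<i<m-L\}$. By (R1),
\begin{equation}\label{eq:sum}
\sum_{i\in\mathcal C_L}\bar y_i^{-4/3}\le CL^{-1/5}.
\end{equation}
Fix $L_0$ for which the right side is at most $1/8$. In particular $\bar y_i\ge4$ on $\mathcal C_{L_0}$. Define a measure $\nu$ by the density
\[
\nu(p,\sigma)=\Psi(p)\exp\Big(-\sum_{i\in\mathcal C_{L_0}}\zeta_i^2\Big).
\]
Since $Y-Y'=2Z$, equation \eqref{eq:fold} gives
\begin{equation}\label{eq:dom1}
\pi_\theta\otimes\pi_\theta\le e^K\nu\quad\mbox{on }\mathcal A_K .
\end{equation}
Under $\nu$, the conditional law of $\sigma$ given $p$ has the form in Lemma \ref{L:ising}, with $J_{jl}=2\sum_{i\in\mathcal C_{L_0}}a_j(R_i)a_l(R_i)/\bar y_i^2$. Minkowski's inequality gives $(\sum_jJ_{jj}^2)^{1/2}\le\sum_{i\in\mathcal C_{L_0}}\bar y_i^{-3/2}\le1/8$, so the lemma applies. Write $\E_p$ and $\mathcal D_p$ for the corresponding expectation and form.

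\emph{Step 2: a cut-off.} Let $Z_i=Z(R_i)$. Its odd moments vanish by symmetry, and
\[
\mathcal D_p(Z_i^l)\le2l^2\bar y_i\,\E_p(|Z_i|+1)^{2l-2}.
\]
Applying Lemma \ref{L:ising} with $l=1,2,3$ in turn gives $\E_pZ_i^{2l}\le C\bar y_i^l$. It follows that $\mathcal D_p(Z_i^4)\le C\bar y_i^4$. For $L\ge L_0$ define
\[
\chi(\sigma)=\Big(1-16\sum_{i\in\mathcal C_L}\zeta_i^4\Big)_+ .
\]
Since $\mathcal D_p^{1/2}$ is a seminorm, both $\E_p(1-\chi)$ and $\mathcal D_p(\chi)^{1/2}$ are at most $C\sum_{i\in\mathcal C_L}\bar y_i^{-2}$. Hence
\begin{equation}\label{eq:chi}
\E_p(1-\chi)+\mathcal D_p(\chi)\le CL^{-1/5}.
\end{equation}

\emph{Step 3: the start and end of the outbreak.} Let $V_1$ be the translation which subtracts $KL$ from $x_{L+1}$. Let $V$ subtract $KL$ from both $x_{L+1}$ and $x_m$. By (R1), if individuals $L+1$ and $m$ have periods of at least $KL$, then one of them is infective at each $R_i$ with $i<m$ and $i\notin\mathcal C_L$. We claim that
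\begin{equation}\label{eq:dom2}
\nu(p,\sigma)\le C_L\,\pi_\theta(Vx^\sigma)\,\pi_\theta(Vx^{-\sigma})\quad\mbox{whenever }\chi(\sigma)>0 .
\end{equation}
For $i\in\mathcal C_L$ we have $|\zeta_i|<1/2$, so $e^{-\zeta_i^2}\le(1-\zeta_i^2)e^{\zeta_i^4}$, and the $\zeta_i^4$ sum to less than $1/16$. For each of the other $2L$ indices, $\bar y_i\le\max(K^L,L)$, while $Y_i\ge1$ in both translated configurations. The remaining factors are controlled by (L) and by $\exp(2b\int Z^2)\ge1$. This proves \eqref{eq:dom2}.

Translations preserve Lebesgue measure, so $\nu(\chi>0)\le C_L$. Apply this with one fixed $L$ for which the bound in \eqref{eq:chi} is at most $1/2$. We conclude that the total mass of $\nu$ is at most $C$.

\emph{Step 4: comparison with the algorithm.} Call $x$ \emph{admissible for $j$} if $w_\theta(x)>0$ and, for some $(p,\sigma)$ with $\chi(\sigma)>0$, one of the following holds:
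\begin{itemize}
\item[(i)] $x=Vx^\sigma$;
\item[(ii)] $j=m$ and $x=V_1x^\sigma$;
\item[(iii)] $j=L+1$ and $x\in\{x^\sigma,V_1x^\sigma\}$.
\end{itemize}
Let $d=K\max(L,6)$. For large $m$ an admissible $x$ has $\sum_iD_i\le3Km$, so at least half of its periods are at most $d$. Form $y$ by giving new periods in $[d,2d]$ to $j$, and to $k-1$ other individuals whose periods are at most $d$. We claim that
\begin{equation}\label{eq:acc}
\omega(x)/\omega(y)\le C_L\Lambda .
\end{equation}
Change the period of $j$ first. Every lengthening is covered by (L). So we need only consider moving $x_j$ from $t_1$ to some $t_2>t_1$, where $t_2-t_1\le\bar D$ because $d\ge KL$. This lowers $\log\omega$ by
\begin{equation}\label{eq:short}
\sum_{t_1\le R_i<t_2}\log\frac{Y_i}{Y_i-1}-b\int_{t_1}^{t_2}(N-R-2Y+1)\,dt+(s-1)\delta(t_2-t_1).
\end{equation}
In case (iii), $t_2\le R_1$ and the sum is empty. In cases (i) and (ii), individuals $L+1$ and $m$ have periods of at least $KL$ after the move. Each term with $i\notin\mathcal C_L$ is then at most $\log2$. For $i\in\mathcal C_L$ we have $Y_i\ge\bar y_i(1-|\zeta_i|)$, and therefore
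\[
\log\frac{Y_i}{Y_i-1}\le\frac1{Y_i-1}\le\frac1{\bar y_i}+\frac{4|\zeta_i|}{\bar y_i}+\frac4{\bar y_i^2}.
\]
The last two terms have bounded sums, by H\"older's inequality and \eqref{eq:sum}. By convexity, $1/\bar y_i$ is at most the average of $1/Y_i$ over two regular configurations, so (R3) holds for $\bar y$. Finally, $2b\int Y\le6\beta K$. Hence \eqref{eq:short} is at most $C_L+\log\Lambda$, which proves \eqref{eq:acc}.

Let $\mathcal E_{\theta,j}$ be the Dirichlet form of the second step conditioned on $j\in B$, so that $\sum_j\mathcal E_{\theta,j}=m\mathcal E_\theta$. Let $\Gamma$ be a measure on pairs $(x,\tilde x)$ which are admissible for $j$ and differ only in coordinate $j$. If both marginals of $\Gamma$ are at most $C_L\pi_\theta$, then
\begin{equation}\label{eq:edge}
\int\{u(x)-u(\tilde x)\}^2d\Gamma\le C_L\Lambda\,\mathcal E_{\theta,j}(u).
\end{equation}
To see this, choose the $k-1$ individuals above uniformly, and draw the new periods from the proposal conditioned on $[d,2d]$. The law of $y$ is then the same for $x$ and $\tilde x$. It has density at most $C_L$ relative to the proposal conditioned on $j\in B$. Now use \eqref{eq:acc} and
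\[
\{u(x)-u(\tilde x)\}^2\le2\{u(x)-u(y)\}^2+2\{u(\tilde x)-u(y)\}^2 .
\]

\emph{Step 5: conclusion.} Put $v(\sigma)=\chi(\sigma)u(Vx^\sigma)$. Let $\E_{\mathcal A}$ denote integration over $\mathcal A_K$ with respect to $\pi_\theta\otimes\pi_\theta$. Since $\mathcal A_K$ is symmetric,
\begin{equation}\label{eq:split}
2\Var_{\pi_\theta}(u)\le(\pi_\theta\otimes\pi_\theta)(\mathcal A_K^c)+6\E_{\mathcal A}\{u(x^\sigma)-v(\sigma)\}^2+3\E_{\mathcal A}\{v(\sigma)-v(-\sigma)\}^2 .
\end{equation}
For the middle term we use
\[
|u(x^\sigma)-v(\sigma)|\le1-\chi+\chi\,|u(x^\sigma)-u(V_1x^\sigma)|+\chi\,|u(V_1x^\sigma)-u(Vx^\sigma)| .
\]
The contribution of $1-\chi$ is at most $CL^{-1/5}$, by \eqref{eq:dom1}, \eqref{eq:chi} and the bound on the mass of $\nu$. By (L), the images of $\pi_\theta$ under $V_1$ and $V$ are at most $C_L\pi_\theta$. So \eqref{eq:edge} applies to the other two contributions.

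By \eqref{eq:dom1}, symmetry and Lemma \ref{L:ising}, the last term of \eqref{eq:split} is at most $C\int\mathcal D_p(v)\,d\nu$. Moreover,
\[
|\nabla_jv|\le|\nabla_j\chi|+1\{\chi(\sigma)\chi(\sigma^j)>0\}\,|u(Vx^\sigma)-u(Vx^{\sigma^j})| .
\]
The first part again contributes at most $CL^{-1/5}$. For the second, take the measure $\min\{\nu(p,\sigma),\nu(p,\sigma^j)\}$ restricted to $\chi(\sigma)\chi(\sigma^j)>0$. Let $\Gamma$ be its image under $(p,\sigma)\mapsto(Vx^\sigma,Vx^{\sigma^j})$. Both marginals of $\Gamma$ are at most $C_L\pi_\theta$ by \eqref{eq:dom2}, so \eqref{eq:edge} applies. Summing over $j$, we obtain
\[
\Var_{\pi_\theta}(u)\le(\pi_\theta\otimes\pi_\theta)(\mathcal A_K^c)+CL^{-1/5}+C_L\,m\,\Lambda\,\mathcal E_\theta(u).
\]
Choose $L$ so that $CL^{-1/5}\le\epsilon_0$. \hfill$\square$

\subsection{The mixing time}

\begin{theorem}\label{Thm}
Fix $k\ge1$ and $s>0$. Let $\kappa$ be given by \eqref{eq:kappa} at the true parameter. Conditionally on $m\ge\sqrt N$, the following hold as $N\to\infty$.
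\begin{itemize}
\item[(a)] Both
\[
\frac{\log\tmix(k)}{\log N}\qquad\mbox{and}\qquad\min_{1\le l\le m}\frac{\log\tmix(l)}{\log N}
\]
are equal to $\max\{1,s+\kappa\}+o_P(1)$.
\item[(b)] On the event $s+\kappa<1$, both $\tmix(k)/N$ and $N/\tmix(k)$ are $O_P(1)$.
\item[(c)] If $s$ is instead drawn from $U(0,1)$ independently at each iteration, then both $\tmix(k)/N$ and $N/\tmix(k)$ are $O_P(1)$, with no restriction on $\kappa$.
\end{itemize}
\end{theorem}
{\bf Proof.} \emph{Upper bounds.} We use a weak Poincar\'e inequality, as in \cite{ALPW}. Put $\epsilon_1=\varepsilon^2/(2M)$, and suppose that
\begin{equation}\label{eq:wpi}
\Var_\pi(u)\le Q\,\mathcal E(u)+\epsilon_1\quad\mbox{whenever }0\le u\le1 .
\end{equation}
Positivity and the spectral theorem give $\mathcal E(P^tu)\le1/(2t)$. For $\mu\le M\pi$ we have $|\mu P^tu-\pi u|^2\le M\Var_\pi(P^tu)$. Hence \eqref{eq:wpi} implies $\tmix\le\lceil MQ/\varepsilon^2\rceil$.

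Let $(\theta,x)$ and $(\theta',x')$ be independent posterior draws. The likelihood gives
\begin{align*}
\log\frac{\pi(\theta,x')\pi(\theta',x)}{\pi(\theta,x)\pi(\theta',x')}
&=\frac{\beta-\beta'}N\int(SY-S'Y')\,dt\\
&\quad+(\delta-\delta')\sum_j(D_j-D_j').
\end{align*}
This is $O_P(1)$ by Lemmas \ref{L:out}(b) and \ref{L:par}(a). Choose $K_1$ large. By Markov's inequality, for data of probability close to one, the posterior probability that it exceeds $K_1$ in modulus is at most $\epsilon_1$. Off this exceptional event, the law of $(\theta,x')$ is at most $e^{K_1}\pi$. Comparing both $u(x)$ and $u(x')$ with $\pi_\theta(u)$, we obtain
\begin{equation}\label{eq:two}
\Var_\pi(u)\le\epsilon_1/2+(1+e^{K_1})\int\Var_{\pi_{\theta'}}(u)\,\pi(d\theta').
\end{equation}

Fix $\eta\in(0,1/4)$. Apply Proposition \ref{P:wpi} to each $\theta'\in[1/K,K]^2$ with $R_*'>1$ and $\kappa'\le\kappa+\eta$, taking $\rho$ and $\bar D$ as in Lemma \ref{L:out} for $\theta'$. Then $\Lambda\le N^{(1+\eta)(s+\kappa+2\eta-1)_+}$. The posterior mass of the remaining $\theta'$ is small by Lemma \ref{L:par}(a). The posterior mean of $(\pi_{\theta'}\otimes\pi_{\theta'})(\mathcal A_K^c)$ is small by Lemma \ref{L:out}(a). Both statements follow from Markov's inequality, when $K$ and then $N$ are large. We choose $K$ and $\epsilon_0$ after $K_1$. Then, with probability as close to one as we wish, \eqref{eq:wpi} holds for large $N$ with
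\[
Q=CN^{1+(1+\eta)(s+\kappa+2\eta-1)_+}.
\]
Letting $\eta\downarrow0$ gives the upper bounds in (a) and (b).

The conditions imposed on the data do not involve $s$. So if $\kappa<1-4\eta$, then \eqref{eq:wpi} holds with $Q=CN$ simultaneously for all $s\in[\eta,2\eta]$. The Dirichlet form in (c) is the average of those for fixed $s$. Integrating over $[\eta,2\eta]$ proves the upper bound in (c).

\emph{Lower bounds.} Suppose that $\pi(E)=1/2$, and let $\Phi$ be the stationary probability of a transition from $E^c$ to $E$. Transitions from $E$ to $E^c$ have the same probability. Started from $\pi(\cdot\mid E)\le2\pi$, the chain leaves $E$ within $t$ steps with probability at most $2t\Phi$. Thus $\tmix\ge1/(8\Phi)$. If $E$ depends only on $x_1$, then $\Phi\le k/m$. This gives $\tmix(k)\ge m/(8k)$ and completes (b) and (c).

For (a), let $\delta$ be the true rate and $d=(1-\eta)\delta^{-1}\log N$. Put
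\[
\mathcal L=\{j:R_j>\hat\tau+d\},\qquad\Xi(x)=\sum_{j\in\mathcal L}D_j\,1\{D_j>d\}.
\]
Apply Lemma \ref{L:out}(c) to a posterior draw and use Lemma \ref{L:par}(a). This shows that $\pi(\Xi>0)\to1$ in probability. The law of $\Xi$ has no atoms in $(0,\infty)$, so we may take $E=\{\Xi>a\}$ for a suitable $a$. To enter $E$, the algorithm must propose a period longer than $d$ for a member of $\mathcal L$. By Lemma \ref{L:par}(b), a proposed period exceeds $d$ with stationary probability at most $N^{-(1-\eta)^2s+o_P(1)}$. By Lemma \ref{L:out}(c), with block size $l$,
\[
\Phi\le\frac{l\,|\mathcal L|}m\,N^{-(1-\eta)^2s+o_P(1)}\le l\,N^{-(1-\eta)^2(s+\kappa)+o_P(1)}.
\]
Hence, uniformly over $l\le N^\eta$,
\[
\tmix(l)\ge N^{\max\{1,(1-\eta)^2(s+\kappa)\}-\eta-o_P(1)} .
\]
For $l\ge N^\eta$, $\Phi$ is at most the acceptance rate, and Lemma \ref{L:par}(c) gives a larger lower bound. Let $\eta\downarrow0$. \hfill$\square$

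\medskip
Some restriction on the initial distribution is necessary. Suppose that $\theta$ is known, $s=1$ and $2m>N+k$. Start with every infection time in $[-T-1,-T]$. With probability tending to one as $T\to\infty$, a proposal raises $SY$ by $k(2m-N-k)$ on $[-T,-T/2]$ and does not lower it on $[-T/2,0)$. The other factors of $\omega(y)/\omega(x)$ are bounded above. So the acceptance probability tends to zero, and the worst-case mixing time is infinite.

\section{Examples}\label{S:Ex}

\subsection{The usual proposal}

For the Markov epidemic, $\alpha=1$, equation \eqref{eq:kappa} gives $\kappa=1-R_*(1-z)$. With $s=1$ the mixing time is therefore
\[
N^{2-R_*(1-z)+o_P(1)} .
\]
Here $R_*(1-z)$ is the effective reproduction number at the end of the outbreak. The exponent tends to $1$ as $R_*\downarrow1$, and to $2$ as $R_*\to\infty$.

Table \ref{tab} gives numerical solutions of \eqref{eq:kappa} for three of the shapes used in \cite{LN}. The loss is greatest when infectious periods are most variable.

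\begin{table}[h]
\centering
\caption{The exponent $1+\kappa$ of the usual algorithm.}\label{tab}
\begin{tabular}{|l|ccc|}
\hline
 & $R_*=1.5$ & $R_*=2$ & $R_*=3$\\ \hline
$\alpha=1$ & 1.37 & 1.59 & 1.82\\
$\alpha=3$ & 1.20 & 1.34 & 1.54\\
$\alpha=10$ & 1.08 & 1.14 & 1.23\\ \hline
\end{tabular}
\end{table}

The set $\mathcal L$ in the proof has $o_P(N)$ members. For fixed $k$ it is involved in a vanishing fraction of proposals. Neither the acceptance rate nor the mean number of components updated can therefore detect the slow mode.

\subsection{Wider proposals}

Theorem \ref{Thm} shows a transition at $s=1-\kappa$. Above this value the exponent grows linearly with $s$. Below it the mixing time is of order $N$, the least possible for a sampler which changes a bounded number of coordinates per iteration. Since $R_*=-z^{-1}\log(1-z)$, the threshold can be estimated from $m/N$ before the algorithm is run. For $\alpha=1$ and $R_*=2$ it is $0.41$, so proposed periods should be at least about $2.5$ times as long as those of the model. The randomised proposal in Theorem \ref{Thm}(c) attains order $N$ without this calculation.

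\section{Conclusions}\label{S:Conc}

We have found the exact mixing exponent of the independence sampler for a completed SIR epidemic with unknown rates. The linear time scale obtained in \cite{LN} for product targets fails for the usual proposal, and tuning the block size cannot restore it. A random rescaling of the proposal does restore it.

The theorem concerns warm starts, a known shape $\alpha\ge1$, and data generated under the prior. It treats the two-step algorithm rather than the version of \cite{XN14} in which parameters are integrated out. The upper bounds apply to the parameters as well as to the infection times. The lower bounds concern the whole vector of infection times, and do not show that the autocorrelations of $\beta$ and $\delta$ decay as slowly. Finally, the proofs are not designed to give useful constants, so they leave open the best block size within the linear regime.

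\appendix

\section{Proof of Lemma \ref{L:out}}\label{app:A}

We measure time from the first infection. The constants $c,C>0$ may depend on $\theta$ and $\eta$.

\emph{Martingales.} The process $n-b\int SY$ is a martingale with quadratic variation at most $N$. The infectious periods, listed in order of infection, are the first $m$ terms of an independent and identically distributed sequence. Part (b) follows from Doob's inequality. The Gamma tail gives $\max_jD_j\le(1+o_P(1))\delta^{-1}\log N$, and hence (R2).

Put
\[
A(t)=b\int_{-\infty}^tY\,dv,\qquad H(n)=\sum_{l=0}^{n-1}\frac1{N-l},\qquad U=H(n)-A .
\]
Then $U$ vanishes before time $0$ and is a martingale afterwards. It is familiar from estimation for epidemics, see \cite{BH}. In moment calculations involving $U$ we stop when $S$ falls below $(1-z)N/2$, which happens with probability tending to zero. Then, for all $t_1<t_2$,
\begin{equation}\label{eq:U}
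\E\{U(t_2)-U(t_1)\}^2\le CN^{-2}\,\E\{n(t_2)-n(t_1)\}.
\end{equation}

We also use reproductive values, as in the theory of branching processes \cite{Ner}. For real $\varrho<\delta$, define
\[
\frac1{\gamma(\varrho)}=\int_0^\infty e^{\varrho t}\bar F(t)\,dt,\qquad
v_\varrho(a)=\gamma(\varrho)\int_0^\infty e^{\varrho t}\frac{\bar F(a+t)}{\bar F(a)}\,dt .
\]
The function $\gamma$ is decreasing, with $\gamma(0)=\beta/R_*$ and $\gamma(\kappa\delta)=\beta(1-z)$. Define $r>0$ by $\gamma(-r)=\beta$. The hazard $f/\bar F$ is non-decreasing and at most $\delta$, so $c\le v_\varrho\le v_\varrho(0)=1$.

Let $W_\varrho(t)$ be the sum of $v_\varrho$ over the infection ages of the current infectives. Then $cY\le W_\varrho\le Y$. Since $dv_\varrho/da=(f/\bar F-\varrho)v_\varrho-\gamma(\varrho)$,
\begin{equation}\label{eq:W}
dW_\varrho=\{(bS-\gamma(\varrho))Y-\varrho W_\varrho\}\,dt+dU_\varrho .
\end{equation}
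Here $U_\varrho$ is a martingale of finite variation. It jumps only at infections and removals, and by at most one. Taking $\varrho=-r$ shows that $e^{-rt}W_{-r}$ is a supermartingale. Since infections occur at rate at most $\beta Y$,
\begin{equation}\label{eq:mean}
\E Y(t)\le\E n(t)\le C\min(e^{rt},N).
\end{equation}

\emph{The number of infectives.} Let $\varrho_0=(1-\eta)\kappa\delta$, and define $y_0\in(0,z)$ by $\beta(1-y_0)=\gamma(\varrho_0)$. Let $\tau$ be the first time at which $n\ge y_0N$.

With $\varrho=0$, equation \eqref{eq:W} gives $W_0=n-NH(n)/R_*+\tilde U$, where $\tilde U$ is a martingale with quadratic variation at most $Cn$. Apply Doob's inequality up to the times at which $n$ reaches $2^l$, and sum over $l$. This gives $\sup_{t\ge0}|\tilde U|/n^{2/3}=O_P(1)$. Now $H(n)\le-\log(1-n/N)$, and $y+R_*^{-1}\log(1-y)$ is concave and positive on $(0,z)$. Hence $Y\ge cn-O_P(1)n^{2/3}$ on $[0,\tau]$. As $Y\ge1$ there,
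\begin{equation}\label{eq:early}
\sup_{0\le t\le\tau}n(t)/Y(t)=O_P(1).
\end{equation}

After $\tau$, the process $e^{\varrho_0t}W_{\varrho_0}$ is a supermartingale. Removals occur at rate at most $\delta Y$. So for any stopping time $T\ge\tau$ and any $a\ge0$,
\begin{equation}\label{eq:late}
\E\{m-R(T+a)\mid\mathcal F_T\}\le CY(T)e^{-\varrho_0a}.
\end{equation}
Let $T_l$ be the first time from $\tau$ onwards at which $Y\le2^l$. Then $\sum_{l\ge0}2^{-10l/9}\{m-R(T_l)\}$ has bounded mean. If $R_i\ge\tau$ and $2^{l-1}<Y_i\le2^l$, then $m-i\le m-R(T_l)$. Thus $m-i\le O_P(1)Y_i^{10/9}$, uniformly in such $i$. Together with \eqref{eq:early}, this proves the lower bound in (R1).

Given the past at $R_i$, the next gap between removals exceeds $K$ with probability at most $\bar F(K)^{Y_i}$. For any $\epsilon>0$, the probability that some gap exceeds $K$ while $\sum_{i<m}\bar F(K)^{Y_i}\le\epsilon$ is therefore at most $\epsilon$. The lower bound on $Y_i$ makes this sum small when $K$ is large. Hence the largest gap is $O_P(1)$. So is the time to the first removal.

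\emph{Growth and decline.} The lower bound on $Y_i$, and the matching of upward and downward steps, show that the sum of $Y(t-)^{-2}$ over all jumps after time $0$ is $O_P(1)$. Consider the integral of $1/W_\varrho(t-)$ against $U_\varrho$, and that of $1/Y(t-)$ against $n-b\int SY$. Both have bounded jumps and quadratic variation $O_P(1)$. Stopping when the quadratic variation becomes large shows that their suprema are $O_P(1)$.

Now expand the jumps of $\log W_\varrho$ and $\log Y$, with errors of order $Y(t-)^{-2}$. Uniformly over $0\le t_1<t_2<R_m$, we obtain
\begin{align}
\log\frac{Y(t_2)}{Y(t_1)}&=-\varrho(t_2-t_1)+\int_{t_1}^{t_2}(bS-\gamma(\varrho))\frac Y{W_\varrho}\,dt+O_P(1),\label{eq:log1}\\
\log\frac{Y(t_2)}{Y(t_1)}&=b\int_{t_1}^{t_2}S\,dt-\sum_{t_1<R_i\le t_2}\frac1{Y_i}+O_P(1).\label{eq:log2}
\end{align}
Choose $\kappa\delta<\varrho<\min(\rho,\delta)$. With probability tending to one, $bS\ge\gamma(\varrho)$ at all times. Comparing \eqref{eq:log1} with \eqref{eq:log2} and using $S\le N-R$ gives (R3). Extending the interval beyond $[0,R_m)$ adds no terms to the sum, and changing the endpoint convention adds at most one to its value.

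Next take $\varrho=-r$, so that $bS-\gamma(\varrho)=-bn$. By \eqref{eq:early} and part (b), $b\int_0^\tau n=O_P(1)$. Therefore, uniformly on $[0,\tau]$,
\begin{equation}\label{eq:growth}
\log Y(t)=rt+O_P(1),\quad\log n(t)=rt+O_P(1),\quad r\tau=\log N+O_P(1).
\end{equation}
In particular $n(t)\le O_P(1)e^{rt}$ for all $t$. With the bound on the gaps, this gives $Y_i\le K^i$ and completes (R1).

Equations \eqref{eq:late} and \eqref{eq:growth} imply $\hat\tau=\tau+O_P(1)$. The first assertion of (c) then follows from \eqref{eq:late}. For the second, take the longest period among the individuals whose ranks in order of infection lie between $y_0N+1$ and $(y_0+z)N/2$.

\emph{Two configurations with the same data.} Put $x$ and $x'$ on their common time axis, and let $e=A-A'$ and $\xi=U-U'$. Since $Y-Y'=n-n'$ and $H(n)-H(n')=e+\xi$,
\[
\dot e=b(Y-Y')=q(t)(e+\xi),\qquad b(N-m)\le q\le\beta .
\]
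We may assume that $q\ge c$. As $e$ is bounded, we can solve this equation backwards in time:
\[
e(t)=-\int_t^\infty q(v)\exp\Big(-\int_t^vq\Big)\xi(v)\,dv .
\]
The kernel integrates to one. Hence
\[
|Y(t)-Y'(t)|\le N\beta\int_0^\infty e^{-ca}|\xi(t+a)-\xi(t)|\,da .
\]
By \eqref{eq:U}, $\E\|U(\cdot+a)-U\|_{L^2}^2\le Ca/N$. This norm does not depend on the time origin, so the same bound holds for $U'$. Minkowski's inequality gives $\|Y-Y'\|_{L^2}=O_P(\sqrt N)$, which completes (a). \hfill$\square$

\section{Proof of Lemma \ref{L:par}}\label{app:B}

\emph{Part (a).} We work on an event of probability close to one. On it, $\theta$ and $\theta'$ lie in a compact subset of $\{R_*>1\}$, and the $O_P$ bounds for both epidemics hold with fixed constants. By \eqref{eq:U} and Lemma \ref{L:out}(b), both $R_*$ and $R_*'$ equal $NH(m)/m+O(N^{-1/2})$. It remains to compare $\delta$ with $\delta'$.

Rescale time separately in the two epidemics, so that each has Gamma rate one. Their infection rates now differ by $O(N^{-1/2})$. We show that their removal curves agree, after a shift, to the same accuracy.

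Fix $\lambda>0$ with $2\lambda<r$ throughout the compact set, and put $\|\phi\|^2=\int e^{-2\lambda t}\phi(t)^2dt$. Call $\phi$ \emph{negligible} if $\|\phi\|=O(N^{-1/2})$ when the time origin is placed at $\tau$. Convolution with $f$ does not increase this norm.

The difference $R(t)-(f*n)(t)$ is a sum of martingale differences, taken in order of infection. Its variance is at most $\E Y(t)$. By \eqref{eq:U} and \eqref{eq:mean}, with the origin at the first infection,
\[
\E\|U\|^2+N^{-2}\,\E\|R-f*n\|^2\le CN^{-1-2\lambda/r}.
\]
By \eqref{eq:growth}, we may therefore assume that $U$ and $(R-f*n)/N$ are negligible.

Let $g$ be the piecewise linear function with $g(H(n))=n/N$. Its slope at $y\ge0$ lies in $[(1-y)_+,1]$, so $|n/N-g(A)|\le|U|$. Up to negligible terms,
\begin{equation}\label{eq:wave}
R/N=f*g(A),\qquad\dot A=\beta\{g(A)-f*g(A)\}.
\end{equation}
The second epidemic satisfies \eqref{eq:wave} with the same $\beta$, because $\|A'\|=O(1)$ by \eqref{eq:growth}.

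Define $h(a)=\beta\int_a^\infty e^{-r(t-a)}f(t)\,dt$ for $a\ge0$. The identity $\gamma(-r)=\beta$ shows that $h$ is a probability density and that $h(0)=\beta-r$. Also $\dot h=rh-\beta f$. Since $A$ is non-decreasing,
\[
c\{A(t)-A(t-1)\}\le(A-h*A)(t)\le A(t).
\]
By \eqref{eq:growth}, both bounds are of order $e^{r(t-\tau)}$, from one time unit after the first infection until $\tau$. For a small constant $\epsilon>0$, move the origin to the first time at which $A-h*A=\epsilon$. This time is within a bounded distance of $\tau$. Moreover $A(0)\le C\epsilon$, with $C$ independent of $\epsilon$. Do the same for $A'$, using the same $h$.

Put $e=A-A'$ and $e_1=g(A)-g(A')-e$. On $(-\infty,0]$ we have $|e_1|\le C\epsilon|e|$. By \eqref{eq:wave},
\[
\dot e=\beta(e-f*e)+\phi,
\]
where $\phi-\beta(e_1-f*e_1)$ is negligible. The properties of $h$ show that $e_2=e-h*e$ satisfies $\dot e_2=re_2+\phi$. Our choice of origins gives $e_2(0)=0$. Thus
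\[
e_2(t)=-\int_t^0\exp\{-r(v-t)\}\phi(v)\,dv .
\]
Let $\|\cdot\|_-$ be the norm restricted to $(-\infty,0]$. By Young's inequality,
\[
\Big(1-\int_0^\infty e^{-\lambda a}h(a)\,da\Big)\|e\|_-\le\|e_2\|_-\le\frac{\|\phi\|_-}{r-\lambda}\le C\epsilon\|e\|_-+O(N^{-1/2}).
\]
The norm $\|e\|_-$ is finite, since $e$ vanishes before both epidemics start. Taking $\epsilon$ small gives $\|e\|_-=O(N^{-1/2})$. The same bound follows for $\|\dot e\|_-$, and hence for $\sup_{t\le0}|e(t)|$. Gronwall's inequality extends it to any bounded interval. By \eqref{eq:wave}, the two rescaled curves $R/m$ differ by $O(N^{-1/2})$ in $L^2$ on bounded intervals.

Now consider the statistic
\[
I=\int\big(\tfrac14-|R(t)/m-\tfrac12|\big)_+dt,
\]
computed in the original time units. In the two rescaled units its values are $\delta I$ and $\delta'I$. By \eqref{eq:late} and \eqref{eq:growth}, we may assume that both integrands vanish outside a bounded interval. Hence $|\delta-\delta'|I=O(N^{-1/2})$. Finally, $R$ is uniformly within $O_P(\sqrt N)$ of its compensator, whose slope is at most $\delta N$. Thus $\delta I\ge c$, and (a) follows.

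\medskip
\emph{Part (b).} Call an event \emph{rare} if its probability is smaller than every power of $N$. By Markov's inequality, its posterior probability is $o_P(N^{-c})$ for every $c$. We may restrict attention to data for which $m/N$ lies in a fixed compact subset of $(0,1)$. Below, $A$, $n$, $Y$ and $D_j$ refer to the posterior draw.

In the construction of Sellke \cite{Sel}, the values of $A$ at successive infections are the order statistics of $N-1$ standard exponential variables. The variables $\delta'D$, in order of infection, are independent $\mathrm{Gamma}(\alpha,1)$. Neither law involves $\theta'$. Let $T$ be the time of infection number $\lceil\sqrt N\rceil$. By Chernoff bounds, outside a rare event,
\begin{equation}\label{eq:sellke}
\sup_t|A-H(n)|=o(1),\quad A(T)\le2N^{-1/2},\quad\delta'\sum_jD_j=\alpha m+o(N).
\end{equation}
Likewise, outside a rare event, $\max_j\delta'D_j\le(\log N)^2$, and at least $c_0\sqrt N$ individuals are removed by time $T+1/\delta'$. Here $c_0>0$ depends only on $\alpha$. By \eqref{eq:sellke}, $R_*'=NH(m)/m+o(1)=R_*+o_P(1)$. In particular $R_*'$ lies in a compact subset of $(1,\infty)$.

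Consider $\exp(-r't)W_{-r'}(T+t)$, which starts at or below $\lceil\sqrt N\rceil$. By \eqref{eq:W} it is a supermartingale. Until it exceeds $3\sqrt N$, its martingale part has jumps of size at most one and predictable variation at most $C\sqrt N$. A martingale with jumps of size at most one and predictable variation at most $v$ rises by $a$ with probability at most $\exp\{-a^2/(2a+2v)\}$, see \cite{vdG}. So, outside a rare event, $A(T+t)\le CN^{-1/2}\exp(r't)$ for all $t\ge0$.

Since $n(\hat\tau)\ge m/2$, equation \eqref{eq:sellke} shows that $A(\hat\tau)$ is bounded below. Hence the statistic $\Delta=\hat\tau-R_{\lceil c_0\sqrt N\rceil}$ satisfies $r'\Delta\ge\frac12\log N-C$. For the true epidemic, \eqref{eq:growth} gives $r\Delta\le\frac12\log N+O_P(1)$. Thus $r'\ge(1-o_P(1))r$, where the error depends only on the true epidemic. Since $r/\delta$ is a continuous positive function of $R_*$, part (b) follows.

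\medskip
\emph{Part (c).} Use time units in which $\delta'=1$. Let $\mathcal J=\{1,\dots,m\}$ if $s\ne1$, and $\mathcal J=\{j:R_j\le\hat\tau\}$ if $s=1$. We claim that, outside a rare event,
\[
\Sigma=\sum_{j\in\mathcal J}(\alpha/s-D_j)
\]
has modulus at least $c_1N$ for some $c_1>0$, and a sign depending only on $s$. For $s\ne1$ this follows from \eqref{eq:sellke}.

For $s=1$, let $a_l$ be $\hat\tau$ minus the time of the $l$th infection. This sequence is non-increasing. The $l$th individual infected belongs to $\mathcal J$ exactly when its period is at most $a_l$. The law of large numbers for the periods holds uniformly over non-increasing sequences of thresholds, outside a rare event. Indeed, to any fixed accuracy such sequences can be bracketed by finitely many step sequences, and a Chernoff bound applies to each. Since $\int_0^a(\alpha-t)f(t)\,dt=af(a)$, we obtain
\begin{equation}\label{eq:ages}
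Y(\hat\tau)=\sum_{l\le n(\hat\tau)}\bar F(a_l)+o(N),\qquad\Sigma=\sum_{l\le n(\hat\tau)}a_lf(a_l)+o(N).
\end{equation}

Suppose that $\Sigma\le\epsilon N$, where $\epsilon$ is a small constant. By \eqref{eq:sellke},
\[
H(n(\hat\tau))+o(1)=A(\hat\tau)\ge\frac{\beta'}N\sum_{j\in\mathcal J}D_j\ge\tfrac12H(m)-C\epsilon-o(1).
\]
Strict convexity of $-\log(1-y)$ now gives $n(\hat\tau)\ge m/2+c_2N$ for some $c_2>0$. Thus $Y(\hat\tau)$ is of order $N$. By \eqref{eq:ages}, a positive fraction of the $a_l$ lie in a bounded interval $[0,C]$. The slope of $A$ is bounded, so by \eqref{eq:sellke} at most $CaN+o(N)$ of them lie in $[0,a]$. A positive fraction therefore lie in a compact subset of $(0,\infty)$, and \eqref{eq:ages} gives $\Sigma\ge c_3N$ for some $c_3>0$. This proves the claim with $c_1=\min(\epsilon,c_3)$.

Given such a state, the proposed change in $\sum_{j\in\mathcal J}D_j$ has mean $k\Sigma/m$. Apply Hoeffding's inequality \cite{Hoe} to the choice of $B$, and a Chernoff bound to the proposed periods. The change has the sign of $\Sigma$, except with probability at most $C\exp\{-c_4k/(\log N)^4\}$. By reversibility, accepted increases and accepted decreases of this sum are equally frequent in stationarity. The acceptance rate is thus at most twice the probability that the proposed change fails to have the stated sign. This is $o_P(N^{-c})$, uniformly over $k\ge N^\eta$. \hfill$\square$

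\end{document}
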